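# SIMULTANEOUS PREDICTION OF POISSON OBSERVABLES WITHOUT LOSS IN THE MARGINALS

Claude

*Autonomous unpublished manuscript*

Prediction of $d$ independent Poisson observables under the Kullback–Leibler loss is considered. The Bayesian predictive distribution based on the Jeffreys prior can be dominated without increasing the marginal risk of any set of at most $k$ coordinates if and only if $d\ge 2k+3$. The marginals on these sets must then remain unchanged, so the improvement comes from dependence alone. More generally, for a product of power priors and a family of sets closed under taking subsets, domination with unchanged marginals on the family is possible if and only if a fractional covering number exceeds one. For fixed $k\ge1$, fixed exposures and bounded means, the least worst-case risk in excess of Komaki's shrinkage predictive distribution is $(\lfloor k/2\rfloor+o(1))\log d$ as $d\to\infty$, whereas the gain from shrinkage is of order $d$.

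**1. Introduction.** Suppose that $x_1,\dots,x_d,y_1,\dots,y_d$ are independent Poisson random variables, where $x_i$ has mean $a\lambda_i$ and $y_i$ has mean $b\lambda_i$. The exposures $a,b>0$ are known and $\lambda\in[0,\infty)^d$ is unknown. We put $c=a+b$, $r=b/a$ and $\mu=\sum_i\lambda_i$. After $x$ is observed, $y$ is predicted by a distribution $q(y|x)$, whose Kullback–Leibler risk is

$$R(\lambda,q)=E_\lambda\log\frac{p(y|\lambda)}{q(y|x)}.$$

A user interested only in the coordinates in $A\subset\{1,\dots,d\}$ takes the marginal $q_A(y_A|x)$ of $q$, which may depend on all of $x$, and incurs the risk

$$R_A(\lambda,q)=E_\lambda\log\frac{p(y_A|\lambda)}{q_A(y_A|x)}.$$

The prior $\prod_i\lambda_i^{\beta_i-1}\,d\lambda$, with all $\beta_i>0$, gives the Bayesian predictive distribution $p_\beta(y|x)=\prod_ip_i(y_i|x_i)$, where

$$p_i(y_i|x_i)=\frac{\Gamma(x_i+y_i+\beta_i)}{\Gamma(x_i+\beta_i)\,y_i!}\Big(\frac ac\Big)^{x_i+\beta_i}\Big(\frac bc\Big)^{y_i}.\tag{1}$$

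Its risk is finite, and

$$\sum_{y_i}p_i(y_i|x_i)(1-\sigma)^{y_i}=(1+r\sigma)^{-(x_i+\beta_i)},\qquad -1/r<\sigma\le1.\tag{2}$$

The Jeffreys prior $\pi_{\rm J}$ is the case $\beta_i=1/2$, and we denote its predictive distribution by $p_{\rm J}$.

Komaki (2004) proved that $p_\beta$ is admissible if and only if $\sum_i\beta_i\le1$. For $d\ge3$ he showed that $p_{\rm J}$ is dominated by the predictive distribution $p_{\rm S}$ based on $\mu^{1-d/2}\pi_{\rm J}(\lambda)$, with a gain of order $d$ when $\mu=O(d)$. Later work gave dominating proper priors [Komaki (2006)], priors for unequal exposures [Komaki (2015)], empirical Bayes procedures [Li (2023)] and general superharmonic priors [Li and Komaki (2022)]. For the normal model, see George, Liang and Xu (2006) and Brown, George and Xu (2008). These results compare joint risks.

A classical objection to shrinkage is that the total risk is reduced at the expense of individual coordinates. Efron and Morris (1972) proposed estimators that limit this damage, and Brown (1975) studied improvement under several weightings of the coordinates at once. In estimation with an additive loss, the damage cannot be removed when each coordinate's estimator is admissible, because the total risk is the sum of the coordinate risks. The same is true of predictive distributions of product form, including plug-in distributions.

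For a general predictive distribution, however, the joint risk is not the sum of the marginal risks. Here we determine when the domination of $p_\beta$ can be strengthened so that specified users lose nothing. It turns out that introducing dependence between independent observables can reduce the risk at every $\lambda$, even when the low-dimensional marginals are left exactly as they were. To our knowledge, this problem has not been studied before.

In Section 2 we give a condition under which such an improvement is impossible. In Section 3 we construct an improvement whenever the condition fails, and obtain the threshold $d\ge2k+3$ for the Jeffreys prior. In Section 4 we show that almost all of the gain of $p_{\rm S}$ can be retained in high dimensions when the means are bounded, and we discuss related work.

**2. Admissibility with prescribed marginals.** Throughout, $\mathcal A$ is a family of subsets of $\{1,\dots,d\}$ that contains $\emptyset$ and is closed under taking subsets. We say that $q$ *preserves* $\mathcal A$ if $q_A=(p_\beta)_A$ for every $A\in\mathcal A$ and every $x$. We say that $q$ is *harmless* for $\mathcal A$ if

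$$R_A(\lambda,q)\le R_A(\lambda,p_\beta)\qquad\text{for all }A\in\mathcal A\text{ and all }\lambda .$$

Writing $w(S)=\sum_{i\in S}w_i$, we define

$$\tau=\tau(\mathcal A,\beta)=\min\Big\{\sum_i\beta_iw_i:\ w\in[0,\infty)^d,\ \ w(S)\ge1\text{ for every }S\notin\mathcal A\Big\}.\tag{3}$$

This is the weighted fractional covering number of the sets outside $\mathcal A$. Unless otherwise stated, $C$ denotes a positive constant that depends only on $a,b,\beta,d,\mathcal A$ and may change from line to line.

THEOREM 1. *Suppose that $\tau(\mathcal A,\beta)\le1$. If $q$ preserves $\mathcal A$ and $R(\lambda,q)\le R(\lambda,p_\beta)$ for all $\lambda$, then $q=p_\beta$.*

The proof is deferred to the Appendix.

A harmless predictive distribution might be expected to have more freedom than one that preserves the marginals. It has none when each factor in (1) is admissible.

THEOREM 2. *Suppose that $\beta_i\le1$ for every $i$. Then $q$ is harmless for $\mathcal A$ if and only if it preserves $\mathcal A$.*

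PROOF. Preservation clearly implies harmlessness. For the converse we use induction on the size of $A\in\mathcal A$. Let $A\ne\emptyset$, and suppose that $q_B=(p_\beta)_B$ for every proper subset $B$ of $A$. Put

$$q'(y|x)=q_A(y_A|x)\prod_{i\notin A}p_i(y_i|x_i).$$

Then $q'$ preserves $\mathcal A'=\{B:A\not\subset B\}$, and

$$R(\lambda,q')-R(\lambda,p_\beta)=R_A(\lambda,q)-R_A(\lambda,p_\beta)\le0 .$$

For $i\in A$, the $i$th unit vector is feasible in (3) for $\mathcal A'$. Hence $\tau(\mathcal A',\beta)\le\beta_i\le1$. Theorem 1 gives $q'=p_\beta$, that is, $q_A=(p_\beta)_A$. □

COROLLARY 1. *Let $\pi$ be a prior whose posterior is proper for every $x$. If its predictive distribution $p_\pi$ differs from $p_{\rm J}$, then $R_{\{i\}}(\lambda,p_\pi)>R_{\{i\}}(\lambda,p_{\rm J})$ for some $i$ and $\lambda$.*

PROOF. Otherwise, by Theorem 2, $p_\pi$ and $p_{\rm J}$ have the same one-dimensional marginals. Comparing their means gives $E_\pi(\lambda_i|x)=(x_i+1/2)/a$ for all $i$ and $x$. These posterior means are the ratios of successive moments of the finite measure $e^{-a\mu}\pi(d\lambda)$. After normalization, this measure therefore has the moments of a product of gamma distributions with shape $1/2$ and rate $a$. That distribution is determined by its moments, so $\pi\propto\pi_{\rm J}$. □

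Thus every dominating prior harms some coordinate, and a harmless improvement cannot be a Bayesian predictive distribution.

**3. A dependence structure dominating the Jeffreys prior.** We now show that the condition in Theorem 1 is sharp.

THEOREM 3. *Suppose that $\tau=\tau(\mathcal A,\beta)>1$. There is a predictive distribution $q$ that preserves $\mathcal A$ and satisfies $1/2\le q/p_\beta\le3/2$ and*

$$R(\lambda,p_\beta)-R(\lambda,q)\ge C^{-1}\prod_{i=1}^d(1+\lambda_i)^{-\beta_i(2-1/\tau)}\qquad\text{for all }\lambda .$$

PROOF. Put $\sigma_n=1/(1+nr)$ for $n=0,1,\dots$. For coordinate $i$ define, with $0^0=1$,

$$f_{i,n}=\sigma_n^{\beta_i}(1-\sigma_n)^{x_i+y_i},\qquad g_{i,n}=\sigma_{n+1}^{\beta_i}\{1-(1+r)\sigma_{n+1}\}^{x_i},$$

$$u_{i,n}=f_{i,n}-g_{i,n},\qquad v_{i,n}=f_{i,n}-f_{i,n+1},\qquad \phi_{i,n}=\sigma_n^{\beta_i}e^{-c\sigma_n\lambda_i}.$$

By Lemma 1 below, $u_{i,n}$ and $v_{i,n}$ have the same expectation under every $\lambda$. The function $u_{i,n}$ is centered under $p_i(\cdot|x_i)$, while $v_{i,n}$ satisfies smaller bounds. We use the former on just enough coordinates to preserve $\mathcal A$, and the latter on the rest.

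By homogeneity, (3) implies that

$$\min_{S\notin\mathcal A}w(S)\le\tau^{-1}\sum_i\beta_iw_i\qquad\text{for every }w\in[0,\infty)^d.$$

Given a multi-index $\mathbf n=(n_1,\dots,n_d)$, apply this to $w_i=-\log\sigma_{n_i}$. We obtain a set $S(\mathbf n)\notin\mathcal A$ such that

$$\prod_{i\in S(\mathbf n)}\sigma_{n_i}\ \ge\ \prod_{i=1}^d\sigma_{n_i}^{\beta_i/\tau}.\tag{4}$$

Let $\varepsilon_i=\beta_i(1-1/\tau)>0$, and define

$$h=\sum_{\mathbf n}h_{\mathbf n},\qquad h_{\mathbf n}=\prod_{i=1}^d(1-\sigma_{n_i+1}^{\varepsilon_i})\prod_{i\in S(\mathbf n)}u_{i,n_i}\prod_{i\notin S(\mathbf n)}v_{i,n_i}.$$

From (4) and (9),

$$|h_{\mathbf n}|\le C\prod_{i=1}^d\sigma_{n_i}^{1+\beta_i}\prod_{i\in S(\mathbf n)}\sigma_{n_i}^{-1}\le C\prod_{i=1}^d\sigma_{n_i}^{1+\varepsilon_i}.$$

Hence the series converges absolutely and uniformly, and $h$ is bounded.

If $A\in\mathcal A$, then $S(\mathbf n)$ contains some $i\notin A$. By (8), summing $p_\beta h_{\mathbf n}$ over this $y_i$ gives zero. Therefore

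$$\sum_{y_{A^c}}p_\beta(y|x)h(x,y)=0\qquad\text{for every }A\in\mathcal A.\tag{5}$$

Next we evaluate the first two moments of $h$. By (8), $E_\lambda h_{\mathbf n}$ does not depend on the choice of $S(\mathbf n)$, so the sum over $\mathbf n$ factorizes. Summation by parts, with $\sigma_0=1$, gives

$$E_\lambda h=\prod_i\sum_n(1-\sigma_{n+1}^{\varepsilon_i})(\phi_{i,n}-\phi_{i,n+1})=\prod_i\sum_n(\sigma_n^{\varepsilon_i}-\sigma_{n+1}^{\varepsilon_i})\phi_{i,n}.$$

Since $\sigma_n^{\varepsilon_i}-\sigma_{n+1}^{\varepsilon_i}\ge C^{-1}\sigma_n^{1+\varepsilon_i}$, it follows from (11) that

$$E_\lambda h\ge C^{-1}\prod_i(1+\lambda_i)^{-\beta_i-\varepsilon_i}.\tag{6}$$

Write $\|f\|_\lambda=(E_\lambda f^2)^{1/2}$. Independence, (4) and (10) give

$$\|h_{\mathbf n}\|_\lambda\le C\prod_i\sigma_{n_i}^{1+\beta_i-\beta_i/(2\tau)}e^{-a\sigma_{n_i}\lambda_i/4}.$$

Here $\beta_i-\beta_i/(2\tau)=(\beta_i+\varepsilon_i)/2$. By Minkowski's inequality and (11),

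$$E_\lambda h^2\le C\prod_i(1+\lambda_i)^{-\beta_i-\varepsilon_i},$$

which is of the same order as the right-hand side of (6).

After multiplying $h$ by a small positive constant, we may thus assume that (5) and (6) hold together with

$$|h|\le\tfrac12,\qquad E_\lambda h^2\le\tfrac12E_\lambda h\quad\text{for all }\lambda.\tag{7}$$

By (5), $q=p_\beta(1+h)$ is a predictive distribution that preserves $\mathcal A$. Since $\log(1+h)\ge h-h^2$ for $|h|\le1/2$, its gain over $p_\beta$ is at least $E_\lambda h/2$. The result follows from (6). □

LEMMA 1. *For every $i$ and $n$,*

$$\sum_{y_i}p_i(y_i|x_i)u_{i,n}=0,\qquad E_\lambda u_{i,n}=E_\lambda v_{i,n}=\phi_{i,n}-\phi_{i,n+1},\tag{8}$$

$$|u_{i,n}|\le\sigma_n^{\beta_i},\qquad |v_{i,n}|\le C\sigma_n^{\beta_i+1},\tag{9}$$

$$\|u_{i,n}\|_\lambda\le C\sigma_n^{\beta_i+1/2}e^{-a\sigma_n\lambda_i/4},\qquad\|v_{i,n}\|_\lambda\le C\sigma_n^{\beta_i+1}e^{-a\sigma_n\lambda_i/4}.\tag{10}$$

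*Moreover, for fixed $\gamma,\kappa>0$,*

$$\sum_n\sigma_n^{1+\gamma}e^{-\kappa\sigma_n\lambda_i}\asymp(1+\lambda_i)^{-\gamma}\qquad\text{uniformly in }\lambda_i\ge0.\tag{11}$$

Lemma 1 is proved in the Appendix.

When $\mathcal A=\{\emptyset\}$, we have $\tau=\sum_i\beta_i$, and Theorems 1 and 3 reduce to Komaki's criterion for the admissibility of $p_\beta$. In the rest of Sections 3 and 4 we take $\beta_i=1/2$, and $\mathcal A_k$ denotes the family of sets with at most $k$ elements.

COROLLARY 2. *Let $k\ge0$. A predictive distribution that dominates $p_{\rm J}$ and is harmless for $\mathcal A_k$ exists if and only if $d\ge2k+3$.*

PROOF. If $k\ge d$, then $\tau=0$. If $k<d$, averaging the constraints in (3) over all sets of size $k+1$ gives $\sum_iw_i\ge d/(k+1)$, and $w_i=1/(k+1)$ attains equality. Thus $\tau=d/(2k+2)$. Theorems 1, 2 and 3 now give the result. □

Five coordinates are therefore necessary and sufficient to protect every single coordinate, and seven to protect every pair.

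As another example, divide the coordinates into two or more blocks, the largest of size $m$, and let $\mathcal A$ consist of the subsets of the blocks. The constraints in (3) are $w_i+w_j\ge1$ for $i,j$ in different blocks. We claim that $2\tau=\min(d/2,d-m)$. The two values are attained by $w\equiv1/2$ and by the indicator of the complement of a largest block. Conversely, if the smallest weight is $u<1/2$ and occurs in a block $B$, then

$$\sum_iw_i\ge|B|u+(d-|B|)(1-u)\ge\min(d/2,d-m).$$

Hence a harmless improvement exists exactly when $d\ge5$ and at least three coordinates lie outside a largest block.

**4. Some asymptotic properties and discussion.**

4.1. *The gain in high dimensions.* The gain guaranteed by Theorem 3 may be small. We next show that, when $d$ is large, preserving the marginals costs little in comparison with $p_{\rm S}$.

THEOREM 4. *Let $k\ge1$, $d\ge3(k+1)$ and $\ell=\lfloor k/2\rfloor$.*

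(i) *There is a predictive distribution $q$ that preserves $\mathcal A_k$, satisfies $R(\lambda,q)<R(\lambda,p_{\rm J})$ for all $\lambda$, and satisfies*

$$q(y|x)\ge d^{-\ell}\exp\{-Kk(1+\max_ix_i)\}\,p_{\rm S}(y|x)\qquad\text{for all }x,y,\tag{12}$$

*where $K$ depends only on $a$ and $b$.*

(ii) *Every $q$ that is harmless for $\mathcal A_k$ satisfies $R(0,q)\ge R(0,p_{\rm S})+\ell\log d-K_k$, where $K_k$ depends only on $a$, $b$ and $k$.*

PROOF. (i) We mix two predictive distributions that preserve $\mathcal A_k$. The first ensures domination and the second ensures (12).

Take the function $h$ satisfying (5)–(7) for three coordinates and $\mathcal A=\{\emptyset\}$. By (6), there is a $\delta\in(0,1)$, depending only on $a$ and $b$, such that $E_\lambda h\ge\delta e^{-a(\lambda_1+\lambda_2+\lambda_3)/2}$. Let $h^{(j)}$ be a copy of $h$ on coordinates $3j-2,3j-1,3j$, and put

$$q_0=p_{\rm J}\Big(1+\prod_{j=1}^{k+1}h^{(j)}\Big).$$

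Every set in $\mathcal A_k$ misses one of these triples, so $q_0$ preserves $\mathcal A_k$. By independence, $\prod_jh^{(j)}$ also satisfies (7). With $X=x_1+\dots+x_{3k+3}$, we obtain

$$R(\lambda,p_{\rm J})-R(\lambda,q_0)\ge\tfrac12\prod_jE_\lambda h^{(j)}\ge\tfrac12\delta^{k+1}E_\lambda2^{-X}.$$

Put $\omega(x)=\delta^{k+1}2^{-X}/5$. Since $-\log(1-\omega)\le2\omega$, the mixture $q=(1-\omega)q_0+\omega q_1$ satisfies

$$R(\lambda,q)\le R(\lambda,q_0)+2E_\lambda\omega<R(\lambda,p_{\rm J})$$

for every predictive distribution $q_1$.

We now choose $q_1$. Since $\mu^{1-d/2}\propto\int_0^\infty s^{d/2-2}e^{-s\mu}\,ds$, we have

$$p_{\rm S}(y|x)=\int\prod_ip^{(s)}(y_i|x_i)\,Q(ds|x),$$

where $Q(\cdot|x)$ is a probability measure and $p^{(s)}$ is (1) with $a,c$ replaced by $a+s,c+s$. Directly from (1),

$$p^{(s)}(y_i|x_i)\le(c/a)^{x_i+1/2}p_i(y_i|x_i).$$

Thus, with $\theta=\frac12(a/c)^{1/2+\max_ix_i}$, there are probability distributions $\bar p_i^{(s)}$ such that

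$$p_i(\cdot|x_i)=\theta p^{(s)}(\cdot|x_i)+(1-\theta)\bar p_i^{(s)}(\cdot|x).$$

Given $x$, draw $s$ from $Q(\cdot|x)$ and, independently, the variables $B_1,\dots,B_d$ of Lemma 2 below. Then draw the $y_i$ independently, from $p^{(s)}(\cdot|x_i)$ if $B_i=1$ and from $\bar p^{(s)}_i(\cdot|x)$ otherwise. Let $q_1(\cdot|x)$ be the distribution of $y$.

Conditionally on $s$, any $k$ of the $y_i$ are independent with distributions $p_i(\cdot|x_i)$. Hence $q_1$, and therefore $q$, preserves $\mathcal A_k$. Retaining only the event that every $B_i$ equals one, we get

$$q\ge\omega q_1\ge\frac{\omega}{2(2d)^\ell}\Big(\frac{\theta}{2e}\Big)^kp_{\rm S}.$$

This implies (12), because $X\le3(k+1)\max_ix_i$.

(ii) By Theorem 2, under $q(\cdot|0)$ the indicators of the events $y_i=0$ are $k$-wise independent with mean $\theta_0=(a/c)^{1/2}$. Their sum has the same central moment of order $2\ell$ as a binomial variable, and this moment is $O(d^\ell)$. Markov's inequality gives

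$$q(0|0)\le\frac{O(d^\ell)}{\{d(1-\theta_0)\}^{2\ell}}=O(d^{-\ell}).$$

Finally, $R(0,q)=-\log q(0|0)$, and $R(0,p_{\rm S})=\log(c/a)$ by Theorem 1 of Komaki (2004). □

LEMMA 2. *Let $1\le k<d$, $\ell=\lfloor k/2\rfloor$ and $0<\theta\le1/2$. There are $k$-wise independent Bernoulli variables $B_1,\dots,B_d$ with mean $\theta$ such that*

$$P(B_1=\dots=B_d=1)\ge\frac1{2(2d)^\ell}\Big(\frac\theta{2e}\Big)^k.$$

Lemma 2 is proved in the Appendix. For fixed $k$ and $\theta$, the order $d^{-\ell}$ is due to Peled, Yadin and Yehudayoff (2011), and the matching upper bound is in Benjamini, Gurel-Gurevich and Peled (2012). We need a version that also covers arbitrarily small $\theta$.

COROLLARY 3. *Fix $a,b,\Lambda>0$ and let $d\to\infty$.*

(i) *For fixed $k\ge1$,*

$$\inf_q\ \sup_{\lambda\in[0,\Lambda]^d}\{R(\lambda,q)-R(\lambda,p_{\rm S})\}=(\lfloor k/2\rfloor+o(1))\log d,$$

*where $q$ ranges over the predictive distributions that are harmless for $\mathcal A_k$ and dominate $p_{\rm J}$ on $[0,\infty)^d$.*

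(ii) *If $1\le k=o(d/\log d)$, the distribution $q$ of Theorem 4(i) satisfies, uniformly on $[0,\Lambda]^d$,*

$$R(\lambda,p_{\rm J})-R(\lambda,q)\ge(1-o(1))\{R(\lambda,p_{\rm J})-R(\lambda,p_{\rm S})\}.$$

PROOF. For every $u>0$, Jensen's inequality gives

$$E_\lambda\max_ix_i\le\frac{\log d+a\Lambda(e^u-1)}u.$$

Hence $E_\lambda\max_ix_i=o(\log d)$ uniformly on the cube, and (i) follows from Theorem 4.

For (ii), (12) shows that $R(\lambda,q)-R(\lambda,p_{\rm S})\le O(k\log d)=o(d)$. It remains to check that the gain of $p_{\rm S}$ is uniformly at least of order $d$. Put $\alpha=d/2-1$, and let $Z_m$ be Poisson with mean $m$. Equation (6) of Komaki (2004), together with the derivative computed in the proof of his Lemma 2, gives for $\mu>0$

$$R(\lambda,p_{\rm J})-R(\lambda,p_{\rm S})=\int_{a\mu}^{c\mu}\Big\{\alpha-E\Big[Z_m\log\Big(1+\frac\alpha{Z_m}\Big)\Big]\Big\}\frac{dm}m .$$

The function $z\log(1+\alpha/z)$, taken as zero at $z=0$, is increasing and concave. On the cube the gain is therefore at least

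$$\Big\{\alpha-c\Lambda d\log\Big(1+\frac{\alpha}{c\Lambda d}\Big)\Big\}\log\frac ca,$$

which is asymptotic to a positive multiple of $d$. The same bound holds at $\mu=0$, where the gain is $\alpha\log(c/a)$. □

4.2. *Relation to previous work.* Komaki (2004) interprets the risk as the redundancy of a code for $y$ when $x$ is known to both transmitter and receiver. In these terms, Corollary 2 concerns a model that gives the Jeffreys code for every group of at most $k$ coordinates and a shorter expected code for the whole vector. Inequality (12) compares its code length with that of $p_{\rm S}$ for each individual pair $(x,y)$.

The telescoping sum in Theorem 3 is related to the use of Markov chains in admissibility theory [Eaton (1992)]. It is closest to the Markov potential priors that Li and Komaki (2026) construct for Gamma models, where all coordinates share one time index. Here each coordinate has its own index, and (4) decides which coordinates carry the dependence at each multi-index. Even for $\mathcal A_k$, the simpler product over disjoint triples used in Theorem 4 needs $3k+3$ coordinates rather than $2k+3$.

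Theorem 1 follows the approach of Blyth (1951), combined with the orthogonal decomposition of Hoeffding (1948). At the boundary $\tau=1$ we use a two-step argument, familiar from the test function method for differential inequalities [Mitidieri and Pohozaev (2001)], in place of a logarithmic cutoff.

The distributions constructed here depend on the exposures, and we do not claim that they are admissible. We have also not determined the largest possible gain when $\tau$ is close to one.

## APPENDIX

PROOF OF LEMMA 1. We omit the index $i$ and put $z=x+y$. Note that

$$\sigma_{n+1}=\frac{\sigma_n}{1+r\sigma_n},\qquad\sigma_n-\sigma_{n+1}=r\sigma_n\sigma_{n+1},\qquad\frac ac\sigma_n\le\sigma_{n+1}\le\sigma_n.\tag{13}$$

By (2) and (13), $\sum_yp(y|x)f_n=g_n$. The Poisson generating function gives $E_\lambda f_n=\phi_n$ and $E_\lambda g_n=\phi_{n+1}$. This proves (8).

Both $f_n$ and $g_n$ lie in $[0,\sigma_n^\beta]$, so $|u_n|\le\sigma_n^\beta$. For $0<\sigma<1$, the derivative of $\sigma^\beta(1-\sigma)^z$ is bounded in absolute value by

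$$C\sigma^{\beta-1}(1+\sigma z)e^{-\sigma z}\le C\sigma^{\beta-1}e^{-\sigma z/2}.$$

The mean value theorem and (13) yield $|v_n|\le C\sigma_n^{\beta+1}e^{-\sigma_{n+1}z/2}$, which completes (9). Since

$$E_\lambda e^{-\sigma_{n+1}z}\le e^{-c\sigma_{n+1}\lambda/2}\le e^{-a\sigma_n\lambda/2},$$

we also obtain the bound on $\|v_n\|_\lambda$.

If $N$ is Poisson with mean $m$ and $0\le\rho\le1$, then

$$\operatorname{Var}\{(1-\rho)^N\}=e^{-m\rho(2-\rho)}(1-e^{-m\rho^2})\le m\rho^2e^{-m\rho}\le\rho e^{-m\rho/2}.$$

Apply this with $(m,\rho)=(c\lambda,\sigma_n)$ and with $(m,\rho)=(a\lambda,(1+r)\sigma_{n+1})$. In both cases $m\rho\ge a\sigma_n\lambda$. Thus the standard deviations of $f_n$ and $g_n$ are at most $C\sigma_n^{\beta+1/2}e^{-a\sigma_n\lambda/4}$. Together with $|E_\lambda u_n|=|E_\lambda v_n|\le\|v_n\|_\lambda$, this proves (10).

Finally, by (13), the sum in (11) is bounded above and below by constant multiples of integrals $\int_0^1\sigma^{\gamma-1}e^{-\kappa'\sigma\lambda}\,d\sigma$ with fixed values of $\kappa'>0$. Each such integral is of order $(1+\lambda)^{-\gamma}$. □

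PROOF OF LEMMA 2. By linear programming duality, the largest possible probability equals the minimum of $E_\theta f$ over polynomials $f$ of degree at most $k$ with $f\ge0$ on $\{0,1\}^d$ and $f(1,\dots,1)\ge1$ [Benjamini, Gurel-Gurevich and Peled (2012), Proposition 4]. Here $E_\rho$ refers to independent Bernoulli variables with mean $\rho$. For such an $f$, the function $g(\rho)=E_\rho f$ is a polynomial of degree at most $k$, is nonnegative on $[0,1]$, and satisfies $g(1)\ge1$.

We use the following result of Alon, Babai and Itai (1986): if $n=2^m-1\ge2\ell+1$, there are $n$ fair bits that are $(2\ell+1)$-wise independent on a uniform probability space with $2(n+1)^\ell$ points. Choose $d\le n<2d$, retain $d$ of the bits, and complement some of them if necessary. We obtain $k$-wise independent fair bits $\zeta_1,\dots,\zeta_d$ with $P(\zeta=0)\ge1/\{2(2d)^\ell\}$.

Let $0\le\rho\le\theta$. Given $\zeta$, draw independent Bernoulli variables $B_i$, with mean $\rho$ if $\zeta_i=0$ and mean $2\theta-\rho$ otherwise. They are $k$-wise independent with mean $\theta$. Hence

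$$g(\theta)=Ef(B)\ge\frac{g(\rho)}{2(2d)^\ell}.$$

Lagrange interpolation at $0,\theta/k,\dots,\theta$ now gives

$$1\le g(1)\le\sum_{j=0}^k\frac{(k/\theta)^k}{j!\,(k-j)!}\,g(j\theta/k)\le\Big(\frac{2e}\theta\Big)^k2(2d)^\ell g(\theta).\qquad\square$$

The next lemma is needed for Theorem 1.

LEMMA 3. *Consider one coordinate. Let $\lambda$ have the gamma distribution with shape $\beta$ and rate $s$, let $x$ given $\lambda$ be Poisson with mean $a\lambda$, and let $y$ given $x$ have distribution (1). Put*

$$\eta=\frac{(1+s/a)^{x+\beta}}{(1+s/c)^{x+y+\beta}}-1.$$

*Then $E\eta=0$, and $E|\eta|^n=O(s^{n/2})$ as $s\to0$ for every positive integer $n$.*

PROOF. Let $\xi=\log(1+\eta)$, and for real $\gamma$ put $v=\gamma\log(1+s/c)$. Whenever $1+r(1-e^{-v})>0$, (2) gives $E(e^{\gamma\xi}|x)=V^{x+\beta}$, where

$$\log V=\gamma\log(1+s/a)-v-\log\{1+r(1-e^{-v})\}.$$

For $\gamma=1$ we have $V=1$, so $E\eta=0$.

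Suppose that $|\gamma|\ge1$ and $|\gamma|s$ is small. The last logarithm equals $rv+O(v^2)$, and $(1+r)v=\gamma s/a+O(|\gamma|s^2)$. Hence $|\log V|\le C\gamma^2s^2$. Take $\gamma=\pm\delta/\sqrt s$, with $\delta>0$ so small that $a|V-1|\le s/2$ for all small $s$. Then

$$Ee^{\gamma\xi}=V^\beta Ee^{a\lambda(V-1)}=\Big\{\frac V{1-a(V-1)/s}\Big\}^\beta\le C.$$

Thus $E\exp(\delta|\xi|/\sqrt s)\le C$. Since $|\eta|\le|\xi|e^{|\xi|}$, the moment bounds follow. □

PROOF OF THEOREM 1. If $\{1,\dots,d\}\in\mathcal A$, there is nothing to prove. Otherwise, let $w$ attain the minimum in (3). The set $I=\{i:w_i>0\}$ is then nonempty. Fix $\lambda_i=1$ for $i\notin I$, and define

$$M(x,y)=\int p(x|\lambda)p(y|\lambda)\prod_{i\in I}\lambda_i^{\beta_i-1}\,d\lambda_I .$$

This is finite and positive for every $(x,y)$. Under $M$, the conditional distribution of $y_I$ given $(x,y_{I^c})$ is $\prod_{i\in I}p_i(y_i|x_i)$.

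Put $L=q/p_\beta$, which is positive because $q$ has finite risk, and let

$$\mathcal B=\{A\subset I:w(A)<1\}.$$

For $A\in\mathcal B$ we have $w(A\cup I^c)<1$, so $A\cup I^c\in\mathcal A$. Since $q$ preserves $\mathcal A$, it follows that

$$\sum_{x,y}MfL=\sum_{x,y}Mf\tag{14}$$

for every nonnegative or $M$-integrable function $f$ of $(x,y_A)$.

For small $t>0$, put $s_i=t^{w_i}$ and

$$G=\prod_{i\in I}(1+s_i/c)^{-(x_i+y_i+\beta_i)},\qquad H=\prod_{i\in I}(1+s_i/a)^{-(x_i+\beta_i)}.$$

Then $MG$ is obtained by inserting the factor $\exp(-\sum_{i\in I}s_i\lambda_i)$ in the integral that defines $M$. Moreover, because $\tau\le1$,

$$Z:=\sum_{x,y}MH=\prod_{i\in I}\Gamma(\beta_i)s_i^{-\beta_i}\le C/t.\tag{15}$$

Let $\mathbf E$ denote expectation under the probability distribution $MH/Z$. We can write $G/H=\prod_{i\in I}(1+\eta_i)$, where under $\mathbf E$ the $\eta_i$ are independent and distributed as in Lemma 3 with $s=s_i$. With $\eta_A=\prod_{i\in A}\eta_i$, we decompose

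$$G/H=F+D,\qquad F=\sum_{A\in\mathcal B}\eta_A,\qquad D=\sum_{S\subset I,\ S\notin\mathcal B}\eta_S .$$

From (14), orthogonality of the $\eta_S$ and Lemma 3,

$$\mathbf EL=1,\qquad\mathbf E[F(L-1)]=0,\qquad\mathbf ED^2\le C\sum_{S\subset I,\ S\notin\mathcal B}t^{w(S)}\le Ct.\tag{16}$$

The assumption on the risks says that $E_\lambda\log L\ge0$ for every $\lambda$. Integrate this against $\prod_{i\in I}\lambda_i^{\beta_i-1}e^{-s_i\lambda_i}\,d\lambda_I$. The sum and the integral can be interchanged, because $(\log L)^+\le\sqrt L$ and $\mathbf E[(F+D)\sqrt L]<\infty$ by the Cauchy–Schwarz inequality. Using (16), we obtain

$$0\le\mathbf EW,\qquad W:=(F+D)\log L-F(L-1).\tag{17}$$

Choose $\delta>0$ with $(1+\delta)^d\le5/4$, and let $\Omega=\{\max_{i\in I}|\eta_i|\le\delta\}$. We bound $W$ separately on $\Omega^c$ and on $\Omega$.

Fix an integer $n\ge2d$ such that $nw_i\ge8$ for every $i\in I$. Lemma 3 gives $\mathbf E|\eta_i|^n\le Ct^4$. On $\Omega^c$, both $|F|$ and $(F+D)^2$ are at most $C\sum_{i\in I}|\eta_i|^n$.

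The function $F$ involves only those $\eta_i$ with $\{i\}\in\mathcal B$, and $F\ge3/4$ when all of these have absolute value at most $\delta$. Its negative part therefore satisfies

$$F^-\le C\sum_{i:\{i\}\in\mathcal B}|\eta_i|^n.$$

By (14), $\mathbf E[F^-L]\le Ct^4$. Since $F+D>0$, we have $W\le(F+D)\sqrt L+F^-L+|F|$. The Cauchy–Schwarz inequality and $\mathbf EL=1$ now give

$$\mathbf E[W1_{\Omega^c}]\le Ct^2.\tag{18}$$

Put $U=\sqrt L-1$, which does not depend on $t$. We have $\log L\le2U$ and $L-1=2U+U^2$. Thus, on $\Omega$,

$$W\le2DU-FU^2\le2|DU|-\tfrac34U^2.$$

Multiplying (17) by $Z$ and using (15), (16) and (18), we find

$$\frac34\sum_\Omega MHU^2\le2\sum_\Omega MH|DU|+Ct,\qquad\sum_{x,y}MHD^2\le C.\tag{19}$$

The left-hand sum is finite for each $t$, since $U^2\le L+1$. By the Cauchy–Schwarz inequality and (19), it remains bounded as $t\to0$. For each fixed $(x,y)$ we have $H\to1$ and $\eta_i\to0$, so $D\to0$ and $(x,y)$ eventually belongs to $\Omega$. Fatou's lemma therefore shows that $\sum_{x,y}MU^2<\infty$.

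Now let $T$ be a finite set of pairs $(x,y)$. Since $H\le1$, the second inequality in (19) gives

$$\sum_{x,y}MH|DU|\le\sum_TMH|DU|+C\Big(\sum_{T^c}MU^2\Big)^{1/2}.$$

The first term on the right tends to zero as $t\to0$, and the second can be made arbitrarily small by enlarging $T$. Hence the right-hand side of the first inequality in (19) tends to zero. A second application of Fatou's lemma gives $\sum_{x,y}MU^2=0$. Since $M$ is positive everywhere, $L\equiv1$. □

## REFERENCES

Alon, N., Babai, L. and Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* **7** 567–583.

Benjamini, I., Gurel-Gurevich, O. and Peled, R. (2012). On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* **22** 22–42.

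Brown, L. D. (1975). Estimation with incompletely specified loss functions (the case of several location parameters). *J. Amer. Statist. Assoc.* **70** 417–427.

Brown, L. D., George, E. I. and Xu, X. (2008). Admissible predictive density estimation. *Ann. Statist.* **36** 1156–1170.

Eaton, M. L. (1992). A statistical diptych: Admissible inferences—recurrence of symmetric Markov chains. *Ann. Statist.* **20** 1147–1179.

Efron, B. and Morris, C. (1972). Limiting the risk of Bayes and empirical Bayes estimators. II. The empirical Bayes case. *J. Amer. Statist. Assoc.* **67** 130–139.

George, E. I., Liang, F. and Xu, X. (2006). Improved minimax predictive densities under Kullback–Leibler loss. *Ann. Statist.* **34** 78–91.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

Komaki, F. (2004). Simultaneous prediction of independent Poisson observables. *Ann. Statist.* **32** 1744–1769.

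Komaki, F. (2006). A class of proper priors for Bayesian simultaneous prediction of independent Poisson observables. *J. Multivariate Anal.* **97** 1815–1828.

Komaki, F. (2015). Simultaneous prediction for independent Poisson processes with different durations. *J. Multivariate Anal.* **141** 35–48.

Li, X. (2023). Nearly minimax empirical Bayesian prediction of independent Poisson observables. arXiv:2310.02004.

Li, X. and Komaki, F. (2022). Improved nearly minimax prediction for independent Poisson processes under Kullback–Leibler loss. arXiv:2209.14618.

Li, X. and Komaki, F. (2026). Markov potential priors and admissibility for prediction in Gamma models. arXiv:2611.19374.

Mitidieri, E. and Pohozaev, S. I. (2001). A priori estimates and blow-up of solutions to nonlinear partial differential equations and inequalities. *Proc. Steklov Inst. Math.* **234** 1–362.

Peled, R., Yadin, A. and Yehudayoff, A. (2011). The maximal probability that $k$-wise independent bits are all 1. *Random Structures Algorithms* **38** 502–525.
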